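# Minimax rates for functional quadratic regression under contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In functional quadratic regression, an outlying curve may be a gross error or the most informative observation in the sample. We determine how accurately the quadratic operator can be estimated when the covariate is elliptical and a fraction $\varepsilon$ of the data is contaminated. For polynomially or exponentially decaying eigenvalues, a single equation gives the minimax rate for every radial distribution, with no moment assumptions. One estimator attains this rate without knowing $\varepsilon$, the scatter operator, the tails of the covariate or the error scale. When the covariate has two finite moments but not four, the familiar rule that the minimax error is the clean error plus the contamination bias fails. For power tails it fails by a power of the sample size, and a third regime appears in which the rate is a product of powers of $\varepsilon$ and $1/n$. In that regime both $MM$-estimation and the deletion of outlying curves are polynomially suboptimal. The minimax results hold for the leading coefficient of a functional polynomial model of any degree.

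## 1 Introduction

Optimal rates for the functional linear model are well understood when the data are clean; see Hall and Horowitz (2007) and Cai and Yuan (2012). Yao and Müller (2010) introduced the more flexible quadratic model
$$y=\alpha+\langle\beta,X\rangle+\langle X,\Upsilon X\rangle+\sigma e, \tag{1}$$
where $X\in L^2(0,1)$ and $\Upsilon$ is a self-adjoint Hilbert–Schmidt operator. Holzleitner and Pereverzyev (2023) gave finite-sample bounds for such models with bounded covariates and no contamination.

Building on the work of Kalogridis and Van Aelst (2019) for the linear model, Boente and Parada (2022) proposed fitting (1) by $MM$-regression on robust principal component scores, and studied Fisher-consistency. They require only two moments of $X$, and they argue against removing atypical curves because these may be good leverage points. Their work leaves a basic question open. How well can $\Upsilon$ be estimated from a contaminated sample, and how must the outlying curves be treated to achieve this?

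Existing theory suggests an answer. Chen, Gao and Ren (2018) showed that the minimax error is at least of order
$$\text{error without contamination}\;+\;\text{modulus of continuity at }\varepsilon. \tag{2}$$
Here the modulus is the largest distance between two parameters whose distributions are about $\varepsilon$ apart in total variation. Gao (2020) proved that (2) is attained in seven regression problems. Li and Neykov (2026) obtained bounds of the same form for star-shaped classes, under a Bernstein-type moment condition involving the design.

In model (1), however, the regressor $X\otimes X$ has infinite variance unless $X$ has four moments. Regressors of infinite variance are known to speed up estimation from clean data (Davis, Knight and Liu, 1992; Adomaityte et al., 2023). The gain comes from a few observations, and these are the ones that a small contamination can reach.

This paper determines the resulting trade-off. As an illustration, let $X$ be a Student process with three degrees of freedom and the scatter operator of Brownian motion, and put $n_*=n/\log n$. The minimax error for $\Upsilon$ in prediction norm is then of order
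$$n_*^{-2/5}+(\varepsilon/n_*)^{1/4}+\varepsilon. \tag{3}$$
Formula (2) gives only the outer terms, while the middle one dominates for $n_*^{-3/5}\ll\varepsilon\ll n_*^{-1/3}$. More generally, among square integrable elliptical covariates with polynomially decaying eigenvalues, (2) is correct if and only if the fourth moment is finite.

The closest earlier result is due to Diakonikolas et al. (2026). They study finite-dimensional linear regression with clean covariates, where the response is corrupted with probability $\varepsilon$ at each value of the covariate. Their rate also couples $n$ and $\varepsilon$, and it is attained by a regression depth restricted to large projections. In their model the contamination cannot concentrate on the leverage points. Here it can, it may also alter the curves, and the principal directions must be learned from the contaminated sample.

Section 2 describes the model and the estimator. The minimax rates are stated in Section 3 and compared with standard robust practice in Section 4. Section 5 contains final comments. Proofs are in the Appendix.

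## 2 Model and estimators

We work with a general degree $d\ge1$, so that $d=2$ is model (1) and $d=1$ is the linear model. Let $H=L^2(0,1)$, and let $H_k$ be the space of symmetric square integrable kernels in $k$ variables, with norm $\|\cdot\|$. For $A\in H_k$ write $A[x]=\langle A,x^{\otimes k}\rangle$. The model is
$$y=f(X)+\sigma e,\qquad f(x)=\alpha+\sum_{k=1}^d\Upsilon_k[x].$$
The function $f$ belongs to the class $\mathcal F(M)$ defined by $\|\Upsilon_k\|\le M$ for $1\le k\le d$. The target is the leading coefficient $\Upsilon=\Upsilon_d$.

Let $P_f$ be the law of $(X,y)$. For a fixed $L\ge1$ we consider the following assumptions.

- **C1**: $X=\mu+RG$, where $G$ is a centered Gaussian element with covariance $\Gamma$, and $R>0$ is independent of $G$. The eigenpairs of $\Gamma$ are $(\lambda_j,\phi_j)$, with $\lambda_1\ge\lambda_2\ge\cdots$. Moreover, $\mathbb P(R\ge1)\ge1/2$, $\|\mu\|\le L$, $\lambda_1\ge1/L$ and $\operatorname{tr}\Gamma\le L$.
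- **C2**: $e$ is independent of $(R,G)$. Its density is even, non-increasing on $[0,\infty)$ and bounded by $L$. Moreover, $\mathbb P(|e|\le1)\ge1/2$ and $0<\sigma\le M$.
- **C3**: The $n$ observations are independent with a common law $Q$ such that $\mathrm{TV}(Q,P_f)\le\varepsilon$.

**Remark 2.1.** Elliptical processes of infinite rank are Gaussian scale mixtures (Boente, Salibián-Barrera and Tyler, 2014). The inequalities in C1 and C2 are normalizations and do not restrict the tails of $R$ or $e$. Assumption C3 includes Huber's model $Q=(1-\varepsilon)P_f+\varepsilon Q'$.

Errors are measured in the prediction norm
$$|A|_\Gamma=\|(\Gamma^{1/2})^{\otimes k}A\|,\qquad A\in H_k.$$
For a slope, $|\beta|_\Gamma^2=\operatorname{Var}\langle\beta,G\rangle$. For a quadratic operator, $2|A|_\Gamma^2=\operatorname{Var}\langle G,AG\rangle$.

The estimator uses $M$ and three constants $K_1,K_2,K_3\ge1$, which depend only on $d$ and $L$ and are fixed in the Appendix. It computes one fit for each tentative accuracy $\delta_j=2^{-j}M$, $j\ge0$, and then combines the fits.

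### 2.1 Robust principal subspaces

Take $\lfloor n/(4d)\rfloor$ disjoint blocks of $2d$ observations. In block $b$, pair the curves and divide the difference of each pair by its norm, with $0/0=0$. This gives $U_{b1},\dots,U_{bd}$. Define
$$\widehat S_k(A)=\operatorname{med}_b|A[U_{b1}]|\quad(A\in H_k),\qquad \widehat S(A)=\operatorname{med}_b|\langle A,U_{b1}\otimes\cdots\otimes U_{bd}\rangle|\quad(A\in H_d).$$

Using only these blocks, choose a subspace $V_{jk}\subset H_k$ of smallest dimension such that
$$\widehat S_k(A)\le 2^{-j}\|A\|/K_1\qquad\text{for all }A\perp V_{jk}. \tag{4}$$
The span of the $U_{b1}^{\otimes k}$ satisfies (4), so this dimension is finite. Let $\mathcal V_j$ be the space of polynomials of degree at most $d$ with a free intercept and with $k$th coefficient in $V_{jk}$. Put $D_j=\dim\mathcal V_j+\log(j+2)$.

### 2.2 The estimator of $\Upsilon$

Let $Q_n$ be the empirical measure of the remaining observations. Let $\psi(t)=\max\{-1,\min(1,t)\}$ and $\omega(x)=(1+\|x\|)^d$, and define the weights $w_i=\min(1,2^{-i}\omega)$. For $g,h\in\mathcal V_j$ put
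$$\varphi_{i,h,g}(x,y)=w_i(x)\,\operatorname{sign}(h(x))\,\psi\!\left(\frac{y-g(x)}{\delta_j\,\omega(x)}\right),$$
$$T_j(g)=\max_{0\le i\le j}\left\{\sup_{h\in\mathcal V_j}Q_n\varphi_{i,h,g}-K_2\sqrt{\frac{D_j\,Q_nw_i^2}{n}}\right\}.$$
Thus $T_j(g)$ is the largest imbalance of the residuals that sampling noise does not explain.

Let $\widehat g_j$ minimize $T_j$ to within $1/n$ among the $g\in\mathcal V_j$ whose leading coefficient has norm at most $M$. Denote its leading coefficient by $\widehat\Upsilon_j$, and set
$$B_j=\{A\in H_d:\ \|A\|\le M,\ \widehat S(A-\widehat\Upsilon_j)\le K_3\delta_j\}.$$
These sets are nonempty and weakly compact. The estimator $\widehat\Upsilon$ is any element of $\bigcap_{j\le J}B_j$, where $J\le\infty$ is the largest index for which the intersection is nonempty.

### 2.3 Additional remarks

**Origin of the ingredients.** Section 2.1 combines the spherical projection of Locantore et al. (1999) with projection pursuit (Bali et al., 2011), applied to tensors. The criterion $T_j$ is a variant of the regression depth of Rousseeuw and Hubert (1999). A weighted depth was used by Chaudhuri, Li and Courtade (2025) for unequal corruption probabilities. Influence that grows with leverage up to a cap is the Hampel–Krasker principle (Krasker, 1980; Bickel, 1984). The last step follows Lepski (1990).

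**Smoothness classes.** Suppose that $\Upsilon_k=\mathcal K^{\otimes k}A_k$ with $\|A_k\|\le M$, where $\mathcal K$ is a known self-adjoint smoothing operator. The results then apply to the elliptical covariate $\mathcal KX$, whose scatter operator is $\mathcal K\Gamma\mathcal K$.

## 3 Minimax rates

### 3.1 Arbitrary radial distributions

The rate balances a dimension against an amount of information. Let $s_1\ge s_2\ge\cdots$ list the numbers $(\lambda_{j_1}\cdots\lambda_{j_d})^{1/2}$ for $j_1\le\dots\le j_d$. We use two versions of the dimension at accuracy $\delta$:
$$N(\delta)=\#\{m:Ms_m\ge\delta\},\qquad \overline N(\delta)=\sum_m\min\left(1,\frac{M^2s_m^2}{\delta^2}\right)+\log\log\left(16+\frac M\delta\right).$$
They have the same order as $\delta\to0$ when $\lambda_j\asymp j^{-a}$ with $a>1$, or $\lambda_j\asymp \exp(-aj)$ with $a>0$.

Next, put $W=\max(R,1)^d$ and $u_\delta=\min(1,W\delta/\sigma)$. Define the *clipped information*
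$$I(\delta,\varepsilon)=\min\left\{\mathbb E(u_\delta\wedge\ell)^2:\ 0\le\ell\le1,\ \mathbb E(u_\delta-\ell)_+\le\varepsilon\right\}.$$
It is non-decreasing in $\delta$ and non-increasing in $\varepsilon$.

A change of size $\delta$ in $\Upsilon$ moves the law of an observation with leverage $W$ by about $u_\delta$ in total variation. The contamination cancels the part of this movement that exceeds $\ell$, and $I$ is the information that remains. The same clipping underlies the robust tests of Huber (1965), whose sample complexity is studied by Vallinayagam, Pensia and Jog (2026).

**Theorem 3.1.** *Assume C1 and C2. There are constants $c,C>0$, depending only on $d$ and $L$, such that the following hold for all $n$, $\varepsilon\ge0$ and $\delta>0$.*

*(a) If $nI(\delta,C\varepsilon)\ge C\,\overline N(\delta)$, then for every $f\in\mathcal F(M)$ and every $Q$ satisfying C3,*
$$\mathbb P\big(|\widehat\Upsilon-\Upsilon|_\Gamma\le C\delta\big)\ge0.9.$$

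*(b) Let $e$ be standard normal. If $N(\delta)\ge1$ and $nI(\delta,c\varepsilon)\le c\,N(\delta)$, then for every estimator $\widetilde\Upsilon$ there are $f\in\mathcal F(M)$ and $Q$ satisfying C3 such that*
$$\mathbb P\big(|\widetilde\Upsilon-\Upsilon|_\Gamma\ge c\delta\big)\ge1/2.$$
*This holds even if $\widetilde\Upsilon$ may depend on $\varepsilon$, $\sigma$, $\mu$, $\Gamma$ and the law of $R$.*

Hence, whenever $\overline N\asymp N$, the minimax error is given by the equation
$$n\,I(\delta,\varepsilon)\asymp N(\delta),$$
up to constant factors in $\delta$, $n$ and $\varepsilon$. The constants are uniform over the law of $R$, and no gaps between eigenvalues are required.

### 3.2 Polynomially decaying eigenvalues

From now on we fix $M$, $\sigma$ and the law of $X$, take normal errors, and assume $\lambda_j\asymp j^{-a}$ with $a>1$. The symbols $\asymp$ and $\lesssim$ may hide constants depending on these choices.

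Let $\mathfrak M(n,\varepsilon)$ be the infimum of those $r$ for which some estimator satisfies $\mathbb P(|\widetilde\Upsilon-\Upsilon|_\Gamma>r)\le1/4$ for all $f\in\mathcal F(M)$ and all $Q$ satisfying C3. Write $n_*=n/(\log n)^{d-1}$.

**Theorem 3.2.** *The following hold uniformly for large $n$ and small $\varepsilon\ge0$.*

*(i) If $\mathbb ER^{2d}<\infty$, then*
$$\mathfrak M(n,\varepsilon)\asymp n_*^{-a/(2a+2)}+\varepsilon.$$

*(ii) If $\mathbb P(R>r)\asymp r^{-\nu}$ for $r\ge1$ and $\gamma=\nu/d\in(1,2)$, then*
$$\mathfrak M(n,\varepsilon)\asymp n_*^{-a/(a\gamma+2)}+\left(\frac{\varepsilon^{2-\gamma}}{n_*^{\gamma-1}}\right)^{a/(a\gamma+2\gamma-2)}+\varepsilon.$$

*(iii) If the same tail condition holds with $\gamma\in(0,1)$, then*
$$\mathfrak M(n,\varepsilon)\asymp n_*^{-a/(a\gamma+2)}+\varepsilon^{1/\gamma}.$$

*The estimator $\widehat\Upsilon$ attains all these rates. They are unchanged if $Q$ is restricted to Huber's model.*

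The middle term in (ii) dominates when $n_*^{-a\gamma/(a\gamma+2)}\ll\varepsilon\ll n_*^{-a/(2a+2)}$. For the quadratic model, case (ii) means $2<\nu<4$. For the linear model, it cannot occur with a square integrable covariate.

The next result needs no regularity of the tails.

**Corollary 3.3.** *Suppose that $\mathbb E\|X\|^d<\infty$. Then the modulus of continuity is of order $\varepsilon$. The relation $\mathfrak M(n,\varepsilon)\asymp\mathfrak M(n,0)+\varepsilon$ holds uniformly for large $n$ and small $\varepsilon$ if and only if $\mathbb E\|X\|^{2d}<\infty$.*

## 4 Comparison with standard robust practice

Let $d=2$. The two usual ways of handling outlying curves are to delete them or to use a bounded loss.

To describe the second, let $\rho$ be even and non-decreasing on $[0,\infty)$, with $\rho(0)=0$, $\sup\rho=1$ and a Lipschitz derivative. Tukey's bisquare is an example. Let $\widehat\Pi$ be any data-dependent orthogonal projection of finite rank, and let $\widehat\sigma$ be any scale estimator. Let $(\widetilde\alpha,\widetilde\beta,\widetilde\Upsilon)$ be the coefficients of a minimizer of
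$$\sum_{i=1}^n\rho\big((y_i-g(X_i))/\widehat\sigma\big)$$
over the quadratic polynomials $g$ in $\widehat\Pi x$. The $MM$-estimator of Boente and Parada (2022) has this form.

**Proposition 4.1.** *Consider the setting of Theorem 3.2(ii) with $d=2$.*

*(a) Fix $B>0$. An estimator that ignores the responses of the curves with $\|X_i\|>B$ has error $\gtrsim n_*^{-a/(2a+2)}$ with probability at least $1/2$ for some $f\in\mathcal F(M)$, even when $\varepsilon=0$.*

*(b) Let $f=0$ and let $n\varepsilon$ exceed a sufficiently large constant. There is a point-mass Huber contamination under which, with probability at least $3/4$, either $|\widetilde\Upsilon|_\Gamma\gtrsim\varepsilon^{2/\nu}$ or one of the following failures occurs:*
$$\widehat\sigma\notin[\sigma/2,2\sigma],\qquad\|\widehat\Pi\phi_1\|^2<1/2,\qquad|\widetilde\alpha|+\|\widetilde\beta\|>n.$$

Part (b) is a heavy-tailed counterpart of the $\sqrt\varepsilon$ bias of bounded-loss estimators (Martin, Yohai and Zamar, 1989). For the Student process in (3), with $\varepsilon=n_*^{-2/5}$, the errors compare as follows.

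| | Order of the error |
|---|---|
| Formula (2), not attainable | $n_*^{-24/60}$ |
| Minimax rate, attained by $\widehat\Upsilon$ | $n_*^{-21/60}$ |
| Deleting outlying curves | at least $n_*^{-20/60}$ |
| $MM$-estimation, in the sense of (b) | at least $n_*^{-16/60}$ |

## 5 Final comments

The results support keeping good leverage points and quantify their value. In the quadratic model with $2<\nu<4$, they improve on the Gaussian rate exactly when $\varepsilon\ll n_*^{-a/(2a+2)}$. To obtain the full gain, $\widehat\Upsilon$ lets the influence of a curve grow with its size up to a cap that adapts to the contamination.

The results have several limitations. Like other depth-based procedures, $\widehat\Upsilon$ comes with no efficient algorithm, and it requires the bounds $M$ and $L$. The two parts of Theorem 3.1 need not match for spectra with $\overline N\gg N$. Finally, the lower-order coefficients are treated as nuisance parameters. Remark A.4 bounds the prediction error of the whole fit, but their own minimax rates are not determined here.

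## Appendix

In the proof of Theorem 3.1, $c$ and $C$ denote positive constants depending only on $d$ and $L$. Until its last step, they do not depend on $K_1$ or on the auxiliary constant $K_0$. Probabilities are outer probabilities where needed.

We use three standard facts about a nonzero polynomial $p$ of degree at most $d$ in a Gaussian element. For G1 and G3 see Janson (1997), and for G2 see Carbery and Wright (2001). They pass from finite to infinite dimension by $L^2$ approximation.

- **G1**: $\|p\|_{L^q}\le(q-1)^{d/2}\|p\|_{L^2}$ for $q\ge2$.
- **G2**: $\mathbb P(|p|\le t\|p\|_{L^2})\le Ct^{1/d}$ for $t>0$.
- **G3**: If $p(G)$ has leading coefficient $A\in H_d$, then $\|p\|_{L^2}^2\ge d!\,|A|_\Gamma^2$. Moreover, for $A\in H_k$,
$$\|A\|_G^2:=\mathbb EA[G]^2=\sum_{0\le l\le k/2}c_{kl}\,|\mathcal T^lA|_\Gamma^2.$$
Here $\mathcal T$ contracts two variables against $\Gamma$, and the $c_{kl}\ge1$ depend only on $k$ and $l$.

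The first lemma uses the small-ball method of Mendelson (2015).

**Lemma A.1.** *Let $r=\delta/M$.*

*(i) For each $k\le d$, the space $H_k$ has a subspace of dimension at most $dN(\delta)$ on whose orthogonal complement $\|A\|_G\le Cr\|A\|$.*

*(ii) If $\varepsilon\le c$ and $n\ge C\overline N(\delta)$, then with probability at least $0.95$, for all $k\le d$ and $A\in H_k$,*
$$\widehat S_k(A)\le C\max(\|A\|_G,r\|A\|),\qquad\|A\|_G\le C\max(\widehat S_k(A),r\|A\|). \tag{5}$$
*On the same event, (5) holds on $H_d$ with $\widehat S$ and $|\cdot|_\Gamma$ in place of $\widehat S_k$ and $\|\cdot\|_G$.*

*Proof.* Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of the quadratic form $\|\cdot\|_G^2$ on $H_k$. The eigenvalues of $|\cdot|_\Gamma^2$ on $H_{k-2l}$, multiplied by $\lambda_1^{d-k+2l}$, form a subfamily of the $s_m^2$. Also, $\|\mathcal T\|\le L$. Hence each of the at most $d$ forms in G3 has $m$th eigenvalue at most $Cs_m^2$. Weyl's inequality gives $\tau_{d(m-1)+1}\le Cs_m^2$. This proves (i), and also
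$$\sum_i\min(\tau_i,r^2)\le Cr^2\overline N(\delta).$$

For (ii), couple the sample with a sample from $P_f$ so that each observation differs with probability at most $\varepsilon$. In the clean sample, the difference of two curves is a positive multiple of a $N(0,\Gamma)$ element. In an unaltered block, therefore, $U_{bl}=G_{bl}/\|G_{bl}\|$, where the $G_{bl}$ are independent copies of $G$.

Put $Z_b=G_{b1}^{\otimes k}$ and $\mathcal A=\{A:\|A\|\le1,\ \|A\|_G\le r\}$. In the eigenbasis, the elements of $\mathcal A$ satisfy $\sum_iA_i^2\max(1,\tau_i/r^2)\le2$. With $n_0$ blocks and independent random signs $\xi_b$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sup_{A\in\mathcal A}\Big|\frac1{n_0}\sum_b\xi_b\langle A,Z_b\rangle\Big|\le\Big(\frac2{n_0}\sum_i\min(\tau_i,r^2)\Big)^{1/2}\le Cr\sqrt{\overline N(\delta)/n}. \tag{6}$$

Chebyshev's inequality gives $\mathbb P(|\langle A,Z_b\rangle|>4r)\le0.1$ on $\mathcal A$. By G2, there is $c_1$ such that $\mathbb P(|\langle A,Z_b\rangle|\le2c_1r)\le0.1$ whenever $\|A\|_G=r$.

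Interpolate linearly between the indicators of $\{|t|\ge5r\}$ and $\{|t|>4r\}$, and between those of $\{|t|\le c_1r\}$ and $\{|t|\le2c_1r\}$. Both interpolants are $C/r$-Lipschitz. By symmetrization, contraction and (6), their empirical means deviate from their expectations, uniformly over $\mathcal A$, by at most $C(\overline N(\delta)/n)^{1/2}$ on average.

With suitable constants, Markov's inequality now makes the following events hold with any prescribed probability less than one.

- For every $A\in\mathcal A$, at most a fraction $0.2$ of the blocks have $|\langle A,Z_b\rangle|\ge5r$.
- For every $A\in\mathcal A$ with $\|A\|_G=r$, at most a fraction $0.2$ have $|\langle A,Z_b\rangle|\le c_1r$.
- At most a fraction $0.1$ have $\|Z_b\|\notin[1/C,C]$, and at most a fraction $0.1$ are altered.

Since $0.2+0.1+0.1<1/2$, it follows that $\widehat S_k(A)\le Cr$ on $\mathcal A$, and that $\widehat S_k(A)\ge cr$ if also $\|A\|_G=r$. Homogeneity gives (5).

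For $\widehat S$, repeat the argument with $Z_b=G_{b1}\otimes\cdots\otimes G_{bd}$. In that case $\mathbb E\langle A,Z_b\rangle^2=|A|_\Gamma^2$, and the eigenvalues are the $s_m^2$. ∎

**Lemma A.2.** *There is $C_1\ge1$ such that, on the event of Lemma A.1, the following hold whenever $\delta_j\ge C_1K_1\delta$. First, $D_j\le C\overline N(\delta)$. Second, some $g^*\in\mathcal V_j$, with leading coefficient $\Upsilon^*$, satisfies*
$$\|\Upsilon^*\|\le M,\qquad|\Upsilon^*-\Upsilon|_\Gamma\le\frac{C\delta_j}{K_1},\qquad\mathbb E\big[(f-g^*)^2(X)\mid R\big]^{1/2}\le\frac{CW\delta_j}{K_1}.$$

*Proof.* By (5), the subspace in Lemma A.1(i) satisfies (4) if $C_1$ is large. Hence $\dim V_{jk}\le dN(\delta)$. Since $2^j\le M/\delta$, the bound on $D_j$ follows. Combining (4) with the second inequality in (5) gives
$$\|A\|_G\le C2^{-j}\|A\|/K_1\qquad\text{for }A\perp V_{jk}. \tag{7}$$

Start from $p_d=f$. For $k=d,\dots,1$, let $A_k$ be the component orthogonal to $V_{jk}$ of the $k$th coefficient of $p_k$, and put $p_{k-1}(x)=p_k(x)-A_k[x-\mu]$. This places the $k$th coefficient in $V_{jk}$ and leaves the higher ones unchanged. Since $\|\mu\|\le L$, induction gives $\|A_k\|\le CM$.

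Take $g^*=p_0$. Its leading coefficient $\Upsilon^*=\Upsilon-A_d$ is an orthogonal projection of $\Upsilon$, and $(f-g^*)(X)=\sum_kR^kA_k[G]$. The claims follow from (7), G3 and $R^k\le W$. ∎

For a given $j$, write $P=P_f$ and
$$\eta=\sqrt{D_j/n},\qquad p_i=\eta\sqrt{Pw_i^2},\qquad\Delta=\varepsilon+\eta^2.$$

**Lemma A.3.** *One can choose $K_2$ so that, with probability at least $0.95$, for all $j\ge0$ and $g\in\mathcal V_j$,*
$$\max_{i\le j}\Big\{\sup_hP\varphi_{i,h,g}-Cp_i\Big\}-C\Delta\ \le\ T_j(g)\ \le\ \max_{i\le j}\Big\{\sup_hP\varphi_{i,h,g}-p_i\Big\}+C\Delta. \tag{8}$$

*Proof.* Condition on the blocks, so that the $\mathcal V_j$ are fixed. At least $n/2$ independent observations remain.

The functions $\operatorname{sign}h$ and $\psi((y-g)/(\delta_j\omega))$ are monotone transforms of elements of vector spaces of dimension at most $D_j+1$. They therefore form VC-subgraph classes of index $O(D_j)$. For fixed $i$ and $j$, the class $\{\varphi_{i,h,g}\}$ has envelope $w_i$. In any $L^2$ space, it is covered by $(C/t)^{CD_j}$ balls of radius $t\|w_i\|_{L^2}$, for $0<t<1$. The uniform entropy inequality then gives
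$$\mathbb E\sup_{g,h}|(Q_n-Q)\varphi_{i,h,g}|\le C\eta\sqrt{Qw_i^2};$$
see van der Vaart and Wellner (1996), Lemmas 2.6.15 and 2.6.18 and Theorems 2.6.7 and 2.14.1.

By Talagrand's inequality (Bousquet, 2002), with probability at least $1-\exp(-x)$ the supremum is at most twice its mean plus $C\{(xQw_i^2/n)^{1/2}+x/n\}$. Take $x=10D_j$, and apply Bernstein's inequality to $w_i^2$ as well. Outside an event of probability $3\exp(-10D_j)$,
$$\sup_{g,h}|(Q_n-Q)\varphi_{i,h,g}|\le C\Big(\eta\sqrt{Qw_i^2}+\eta^2\Big),\qquad\Big|\sqrt{Q_nw_i^2}-\sqrt{Qw_i^2}\Big|\le C\eta.$$
The failure probabilities sum to at most $\sum_j3(j+1)(j+2)^{-10}<0.05$.

By C3, $|(Q-P)\varphi_{i,h,g}|\le2\varepsilon$ and $|(Q-P)w_i^2|\le\varepsilon$. Since $\eta\sqrt\varepsilon\le\Delta$, we obtain, for a constant $C_2$,
$$|(Q_n-P)\varphi_{i,h,g}|\le C_2(p_i+\Delta),\qquad\Big|\eta\sqrt{Q_nw_i^2}-p_i\Big|\le C\Delta.$$
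Taking $K_2=C_2+1$ proves (8). ∎

**Proof of Theorem 3.1(a).** Denote the constant in the hypothesis by $C_0$; it will be chosen last. Since $I\le1$, and $I(\delta,C_0\varepsilon)=0$ when $C_0\varepsilon\ge1$, the conditions of Lemma A.1 hold for large $C_0$. We work on the events of Lemmas A.1 and A.3. Fix $j$ with $\delta_j\ge C_1K_1\delta$, and write $u=u_{\delta_j}$.

*Step 1: the expected score.* Put $\bar\sigma(x)=\sigma+\delta_j\omega(x)$ and $\Psi_x(z)=\mathbb E\psi\big((z+\sigma e)/(\delta_j\omega(x))\big)$. Then
$$P\varphi_{i,h,g}=\mathbb E\big[w_i(X)\operatorname{sign}(h(X))\,\Psi_X(f(X)-g(X))\big].$$
If $U$ is uniform on $[-1,1]$ and independent of $e$, then $\psi(t)=\mathbb E\operatorname{sign}(t+U)$. Thus $\Psi_x$ is odd, and
$$\Psi_x(z)=\mathbb P(|\sigma e+\delta_j\omega(x)U|\le z)\qquad\text{for }z\ge0.$$
A convolution of symmetric unimodal densities is symmetric and unimodal, and this one is bounded by $C/\bar\sigma(x)$. Hence $\Psi_x$ is concave on $[0,\infty)$. Also, $\Psi_x(\bar\sigma(x))\ge1/2$ by C2. Consequently,
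$$\Psi_x(|z|)\ge\frac12\min\left(1,\frac{|z|}{\bar\sigma(x)}\right),\qquad|\Psi_x(z)-\Psi_x(z')|\le C\min\left(1,\frac{|z-z'|}{\bar\sigma(x)}\right). \tag{9}$$

*Step 2: the truncation error is small at every leverage.* Let $\Xi=\omega(X)/W$. We always have $\Xi^{1/d}\le1+L+\|G\|$. If $R<1$, then $\Xi\ge1$. If $R\ge1$, then $\Xi^{1/d}\ge|\langle\mu/R+G,\phi_1\rangle|$. Therefore
$$\mathbb E(\Xi^2\mid R)\le C,\qquad\mathbb P(\Xi\le t\mid R)\le Ct^{1/d}. \tag{10}$$

Take $g^*$ from Lemma A.2, and put
$$v=\min\left(1,\frac{|f-g^*|(X)}{\bar\sigma(X)}\right),\qquad\zeta=\frac{K_1|f-g^*|(X)}{W\delta_j}.$$
Then $\mathbb E(\zeta^2\mid R)\le C$, and
$$v\le\frac\zeta{K_1}\,\frac{W\delta_j}\sigma,\qquad v\le\min\left(1,\frac\zeta{K_1\Xi}\right).$$
Use the first bound when $W\delta_j\le\sigma$. Otherwise use the second, splitting according to whether $\Xi\le K_1^{-1/2}$. This yields
$$\mathbb E(v^2\mid R)^{1/2}\le\kappa_1u,\qquad\kappa_1=CK_1^{-1/(4d)}.$$
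With $\bar w_i=\mathbb E(w_i(X)^2\mid R)^{1/2}\le1$, the conditional Cauchy–Schwarz inequality and (10) give
$$P(w_iv)\le\kappa_1\mathbb E(\bar w_iu),\qquad\bar w_i\le C\min(1,2^{-i}W). \tag{11}$$

*Step 3: the clipping level.* Let $K_0\ge1$. If $C_0$ is large enough in terms of $K_0$, then
$$\mathbb Eu^2\ge I(\delta_j,C_0\varepsilon)\ge I(\delta,C_0\varepsilon)\ge C_0\overline N(\delta)/n>K_0^2\eta^2.$$
By continuity, some $\ell\in(0,1)$ satisfies $\mathbb E(u\wedge\ell)^2=K_0^2\eta^2$. This $\ell$ cannot be feasible in the definition of $I(\delta_j,C_0\varepsilon)$. Hence $b:=\mathbb E(u-\ell)_+>C_0\varepsilon\ge K_0\varepsilon$.

Put $w^\circ=\min(1,u/\ell)$. Then
$$\Lambda:=\mathbb E(w^\circ u)=\frac{K_0^2\eta^2}\ell+b\ge K_0\Delta,\qquad\eta\,\|w^\circ\|_{L^2}=\frac{K_0\eta^2}\ell\le\frac\Lambda{K_0}. \tag{12}$$

*Step 4: the criterion is small at $g^*$.* Write $u=u\wedge\ell+(u-\ell)_+$. By (9), (11) and the Cauchy–Schwarz inequality, for all $i$ and $h$,
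$$P\varphi_{i,h,g^*}\le C\kappa_1\mathbb E(\bar w_iu)\le C\kappa_1(K_0p_i+b).$$
Choose $K_1$ so large that $C\kappa_1K_0\le1$, where we may assume $C\ge1$. Then (8) and (12) give
$$T_j(g^*)\le b/K_0+C\Delta\le C\Lambda/K_0. \tag{13}$$

*Step 5: the criterion is large far from $g^*$.* Let $g\in\mathcal V_j$ have leading coefficient $A$ with $|A-\Upsilon^*|_\Gamma\ge\delta_j$, and take $h=g^*-g$.

We have $w^\circ=\min(1,W/t)$, where $t=\sigma\ell/\delta_j\le2^j$. Let $i\ge0$ be the smallest integer with $2^i\ge t$. Then $i\le j$ and, since $W\ge1$,
$$w^\circ/2\le\min(1,2^{-i}W)\le w^\circ.$$
By (11) and (12), both $p_i$ and $P(w_iv)$ are at most $C\Lambda/K_0$.

Given $R\ge1$, the variable $h(X)$ is a polynomial in $G$ whose $L^2$ norm is at least $W\delta_j$, by G3. By G2 and (10), with conditional probability at least $1/2$ we have both $|h(X)|\ge cW\delta_j$ and $c\le\Xi\le C$. On this event $w_i(X)\ge cw^\circ$ and $|h(X)|/\bar\sigma(X)\ge cu$. Hence, by (9),
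$$\mathbb E\big[w_i(X)\Psi_X(|h(X)|)\big]\ge c\,\mathbb E\big[w^\circ u\,\mathbf 1_{\{R\ge1\}}\big]\ge c\Lambda/2.$$
The last inequality holds because $w^\circ u$ is non-decreasing in $R$ and $\mathbb P(R\ge1)\ge1/2$.

Since $f-g=h+(f-g^*)$, the second bound in (9) gives $P\varphi_{i,h,g}\ge c\Lambda-CP(w_iv)$. By (8),
$$T_j(g)\ge(c-C/K_0)\Lambda.$$
Also, $1/n\le\eta^2\le\Lambda/K_0$. Comparing with (13), a sufficiently large $K_0$ ensures $T_j(g)>T_j(g^*)+1/n$, so that $g\ne\widehat g_j$.

Fix such a $K_0$, and then $K_1$ as in Step 4. Enlarging $K_1$ if necessary, Lemma A.2 gives
$$|\widehat\Upsilon_j-\Upsilon|_\Gamma\le2\delta_j\qquad\text{whenever }\delta_j\ge C_1K_1\delta. \tag{14}$$

*Step 6: combining the fits.* If no $j$ satisfies $\delta_j\ge C_1K_1\delta$, the bound $|\widehat\Upsilon-\Upsilon|_\Gamma\le2Ms_1$ suffices. Otherwise, let $j^*$ be the largest such index.

For $j\le j^*$, (14) and Lemma A.1 give $\widehat S(\Upsilon-\widehat\Upsilon_j)\le C\max(2\delta_j,2\delta)\le K_3\delta_j$ for a suitable $K_3$. Thus $\Upsilon\in B_j$ for all $j\le j^*$, and so $\widehat\Upsilon\in B_{j^*}$. Lemma A.1 now yields $|\widehat\Upsilon-\widehat\Upsilon_{j^*}|_\Gamma\le C\delta_{j^*}$. Since $\delta_{j^*}<2C_1K_1\delta$, the result follows from (14). ∎

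**Remark A.4.** In the setting of Section 3.2, suppose that $\mathbb EW<\infty$, and take $\delta_j\asymp n_*^{-a/(2a+2)}$. Apply the lemmas with $\delta=\delta_j/(C_1K_1)$. Then $\eta\lesssim\delta_j$ and $Pv\lesssim\delta_j$, so $T_j(g^*)\lesssim\delta_j+\varepsilon$. Using (8) and (9) with $i=0$ and $h=g^*-\widehat g_j$ gives
$$P\min(1,|\widehat g_j-f|/\bar\sigma)\lesssim\delta_j+\varepsilon.$$
Hence, for large $n$ and small $\varepsilon$, with probability at least $0.9$ the median of $|\widehat g_j(X)-f(X)|$ over a new curve is $O(n_*^{-a/(2a+2)}+\varepsilon)$.

**Proof of Theorem 3.1(b).** Write $N=N(\delta)$ and $u=u_\delta$.

*The prior.* Let $E_1,\dots,E_N$ be the normalized symmetrized products of eigenfunctions that correspond to $s_1,\dots,s_N$. Each $z_m=E_m[G]/s_m$ is a bounded multiple of a monomial of degree $d$ in independent standard normals, so $\mathbb Ez_m^2\le C$. For $\theta\in\mathbb R^N$ define
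$$f_\theta(x)=\sum_{m\le N}\theta_mE_m[x-\mu]/s_m,\qquad\text{so that}\quad f_\theta(X)=R^d\,\theta^{\mathsf T}z.$$
All non-constant coefficients of $f_\theta$ have norm at most $CM|\theta|/\delta$. Any estimator $\widetilde\Upsilon$ yields $\widetilde\theta_m=s_m\langle\widetilde\Upsilon,E_m\rangle$, and $|\widetilde\theta-\theta|\le|\widetilde\Upsilon-\Upsilon|_\Gamma$.

Give $\theta$ the prior $N(0,\kappa^2\delta^2N^{-1}\mathrm{Id})$. For a small constant $\kappa\le1$, we have $f_\theta\in\mathcal F(M)$ with prior probability at least $15/16$. We also have $\mathbb E(f_\theta(X)^2\mid R)\le W^2\delta^2$, where the expectation includes $\theta$.

*The contamination.* Let $\ell$ attain $I(\delta,c\varepsilon)$, and let $Q_\theta$ be the law of
$$\big(X,\ f_\theta(X)\mathbf 1_{\{u\le2\ell\}}+\sigma e\big).$$
Two normal laws with variance $\sigma^2$ whose means differ by $t$ are within $\min(1,|t|/\sigma)$ in total variation. By Jensen's inequality, the prior mean of $\mathrm{TV}(Q_\theta,P_{f_\theta})$ is therefore at most
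$$\mathbb E\,u\mathbf 1_{\{u>2\ell\}}\le2\,\mathbb E(u-\ell)_+\le2c\varepsilon.$$
For $c\le1/32$, the pair $(f_\theta,Q_\theta)$ is thus admissible with prior probability at least $7/8$.

*The posterior.* Reveal all the $(R_i,G_i)$ to the statistician. The posterior is Gaussian with precision matrix
$$\frac N{\kappa^2\delta^2}\mathrm{Id}+\frac1{\sigma^2}\sum_{i:\,u_i\le2\ell}R_i^{2d}z_iz_i^{\mathsf T}. \tag{15}$$
By hypothesis, $n\,\mathbb Eu^2\mathbf 1_{\{u\le2\ell\}}\le4cN$. So the expected number of terms of the sum with $u_i=1$ is at most $4cN$. In the other terms $R_i^{2d}/\sigma^2\le u_i^2/\delta^2$, so their expected total trace is at most $CcN^2/\delta^2$.

For small $c$, with probability at least $7/8$ the first group has rank at most $N/4$ and the second has trace at most $N^2/(4\delta^2)$. The second group then has at most $N/4$ eigenvalues above $N/\delta^2$. It follows that at least $N/2$ eigenvalues of (15) are at most $2N/(\kappa\delta)^2$.

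By Anderson's inequality, the posterior probability of any ball of radius $c'\kappa\delta$ is then at most $\mathbb P(\chi^2_{\lceil N/2\rceil}\le2c'^2N)$. Since $\mathbb P(\chi_k^2\le tk)\le(3t)^{k/2}$, this is at most $1/8$ for a small absolute constant $c'$.

Altogether, with probability at least $5/8$ the pair is admissible and $|\widetilde\theta-\theta|>c'\kappa\delta$. Some admissible $\theta$ therefore satisfies the assertion. ∎

**Proof of Theorem 3.2.** Rescale so that $\sigma=1$. The number of $d$-tuples of positive integers with product at most $T$ is of order $T(\log T)^{d-1}$. The sum in $\overline N(\delta)$ equals $\int_0^1N(\delta\sqrt t)\,dt$. Since $a>1$,
$$N(\delta)\asymp\overline N(\delta)\asymp\delta^{-2/a}\log^{d-1}(1/\delta)\qquad\text{as }\delta\to0. \tag{16}$$

*Upper bounds.* Let $1\le\tau\le1/\delta$ and $\ell=\tau\delta/2$. If $\ell\,\mathbb P(W\ge\tau)>C\varepsilon$, then $\ell$ is not feasible for $I(\delta,C\varepsilon)$, and hence
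$$I(\delta,C\varepsilon)\ge\tau^2\delta^2\,\mathbb P(W\ge\tau)/4.$$
Let $\delta$ be a large multiple of the stated rate. In case (i), $\tau=1$ gives $I\gtrsim\delta^2$. In case (iii), $\tau=1/\delta$ gives $I\gtrsim\delta^\gamma$. In case (ii), take $\tau=\min\{1/\delta,(c\delta/\varepsilon)^{1/(\gamma-1)}\}$ with $c$ small, which gives
$$I\gtrsim\min\left\{\delta^\gamma,\ \delta^{\gamma/(\gamma-1)}\varepsilon^{-(2-\gamma)/(\gamma-1)}\right\}.$$
In each case, (16) and $\log(1/\delta)\lesssim\log n$ verify the hypothesis of Theorem 3.1(a).

*Lower bounds for the terms in $n$ alone and in $\varepsilon$ alone.* It suffices to prove all lower bounds in Huber's model. We have $I(\delta,0)\le\mathbb Eu_\delta^2$, which is $O(\delta^2)$ in case (i) and $O(\delta^\gamma)$ otherwise. Theorem 3.1(b) with $\varepsilon=0$ gives the terms that do not involve $\varepsilon$.

Next, compare $f=0$ with $f(x)=\delta E_1[x-\mu]/s_1$. The total variation distance between their laws $P$ and $P'$ is $O(\mathbb Eu_\delta)$. This is $O(\delta)$ in cases (i) and (ii), and $O(\delta^\gamma)$ in case (iii). When it is at most $\varepsilon$, the measure $(1-\varepsilon)\max(P,P')$ has mass at most one, so the two Huber neighbourhoods intersect. This gives the terms that do not involve $n$.

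*Lower bound for the mixed term.* Let $\delta$ be the middle term in (ii), and suppose that it is the largest of the three. Then $\delta^\gamma\le\varepsilon\le\delta$ and $\log(1/\delta)\asymp\log n$. The number $\tau=(\delta/\varepsilon)^{1/(\gamma-1)}$ satisfies
$$1\le\tau\le1/\delta,\qquad\delta\tau^{1-\gamma}=\varepsilon,\qquad n\delta^2\tau^{2-\gamma}\lesssim N:=N(\delta).$$
Use $f_\theta$ and the prior from the preceding proof, with a small $\kappa$. We hide $f_\theta$ under an upper envelope of shifted normal densities, a device also used by Diakonikolas et al. (2026).

Put $\gamma'=(\gamma-1)/2$ and
$$k=\kappa\delta W(W/\tau)^{\gamma'}\mathbf 1_{\{W>\tau\}},\qquad f_\theta^\flat=\operatorname{sign}(f_\theta)\,(|f_\theta|-k)_+.$$
Since $1+\gamma'<\gamma$, we have $\mathbb Ek\lesssim\kappa\delta\tau^{1-\gamma}$. Hence $\mathbb Ek\le\varepsilon$ for small $\kappa$.

Let $V_k(y)=(|y|-k)_+^2/2$ and $\pi_k=(2\pi)^{-1/2}\exp(-V_k)$. Then $\int\pi_k\le1+k$ and $\pi_k(y-f_\theta^\flat)\ge\pi_0(y-f_\theta)$. Consequently the measure
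$$(1-\varepsilon)\,\mathbb P(dR,dG)\,\pi_k\big(y-f_\theta^\flat\big)\,dy$$
dominates $1-\varepsilon$ times the clean law. Its mass is at most one and does not depend on $\theta$. Placing the remaining mass at a fixed point gives a law $Q_\theta$ whose $(X,y)$-marginal lies in the Huber neighbourhood of $P_{f_\theta}$.

Since $V_k'$ is odd and $1$-Lipschitz,
$$\int\pi_k(y)\{V_k(y+t)-V_k(y)\}\,dy\le(1+k)t^2/2.$$
Therefore $\mathrm{KL}(Q_\theta\|Q_0)\le\mathbb E(1+k)(f_\theta^\flat)^2/2$.

We now average over $\theta$. By G1 in degree $d+1$, $\mathbb E(|f_\theta|^q\mid R)\lesssim(\kappa\delta W)^q$ for each fixed $q\ge2$. On $\{W>\tau\}$, use $(f_\theta^\flat)^2\le|f_\theta|^q/k^{q-2}$ with $q=2+4/\gamma'$, together with $1+k\le2(W/\tau)^2$. On $\{W\le\tau\}$ we have $k=0$. In both cases,
$$\mathbb E\big[(1+k)(f_\theta^\flat)^2\mid R\big]\lesssim\kappa^2\delta^2(W\wedge\tau)^2.$$
The mutual information between $\theta$ and the sample is thus $O(\kappa^2n\delta^2\tau^{2-\gamma})$, which is at most $N$ for small $\kappa$.

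Every ball of radius $c'\kappa\delta$ has prior mass at most $(3c'^2)^{N/2}$. Fano's inequality gives
$$\mathbb P\big(|\widetilde\theta-\theta|\le c'\kappa\delta\big)\le\frac{N+\log2}{(N/2)\log\{1/(3c'^2)\}}\le\frac18$$
for small $c'$. Since $f_\theta\in\mathcal F(M)$ with prior probability at least $15/16$, the lower bound follows. ∎

**Proof of Corollary 3.3.** Again take $\sigma=1$. The moments of $\|X\|$ of orders $d$ and $2d$ are finite exactly when $\mathbb EW$ and $\mathbb EW^2$ are, respectively.

If $f-g$ has leading coefficient $A$, then G2 and G3, applied on $\{R\ge1\}$, give
$$\mathrm{TV}(P_f,P_g)\gtrsim\mathbb E\min(1,|f-g|(X))\gtrsim\min(1,|A|_\Gamma).$$
Together with the two-point comparison above, this shows that the modulus is of order $\varepsilon$. If $\mathbb EW^2<\infty$, the additive relation follows from Theorem 3.2(i).

Suppose that $\mathbb EW^2=\infty$. Put $r_n=n_*^{-a/(2a+2)}$, so that $nr_n^2\asymp N(r_n)$. As $\delta\to0$,
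$$I(\delta,0)/\delta^2=\mathbb E(W\wedge\delta^{-1})^2\to\infty.$$
By Theorem 3.1(a) and (16), $\mathfrak M(n,0)=o(r_n)$. Choose $\varepsilon_n>0$ with $\mathfrak M(n,0)\le\varepsilon_n=o(r_n)$.

Fix $B>0$, and put $\delta=B\varepsilon_n$. Choose $\tau$ with $\mathbb E(W-\tau)_+\le c/B$, where $c$ is the constant of Theorem 3.1. For large $n$, the level $\ell=\tau\delta$ is feasible for $I(\delta,c\varepsilon_n)$. Hence
$$nI(\delta,c\varepsilon_n)\le n\tau^2\delta^2=o(N(r_n))=o(N(\delta)).$$
Theorem 3.1(b) gives $\mathfrak M(n,\varepsilon_n)\ge cB\varepsilon_n$ for large $n$. Since $B$ is arbitrary, $\mathfrak M(n,\varepsilon_n)/\{\mathfrak M(n,0)+\varepsilon_n\}\to\infty$. ∎

**Proof of Proposition 4.1.** (a) Repeat the proof of Theorem 3.1(b) with clean data, withholding the responses of the curves with $\|X_i\|>B$. The sum in (15) now runs over $\|X_i\|\le B$, and on this event $R_i\le(B+L)/\|G_i\|$.

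Because $\Gamma$ has infinite rank, $\|G\|^{-1}$ has moments of all orders. The expected trace of the sum is therefore $O(nN)$. This is a small multiple of $N^2/\delta^2$ when $\delta$ is a small multiple of $n_*^{-a/(2a+2)}$. The rest of the argument is unchanged.

(b) Let $\delta=(c\varepsilon)^{2/\nu}$ with $c$ small. Contaminate with the point $(x_0,y_0)=(T\phi_1,\delta T^2)$, where $T$ is large in terms of $n$, $\delta$, $\sigma$ and $\rho$.

The tail condition gives $\mathbb E\min(1,\delta^2\|X\|^4)\lesssim\delta^{\nu/2}=c\varepsilon$. By the Chebyshev and Markov inequalities, with probability at least $3/4$ there are at least $n\varepsilon/2$ contaminating observations and
$$\sum_{i\text{ clean}}\min(1,\delta^2\|X_i\|^4)\lesssim cn\varepsilon. \tag{17}$$

On this event, suppose that none of the three failures occurs and that $|\widetilde\Upsilon|_\Gamma\le\lambda_1\delta/4$. Then $|\langle\phi_1,\widetilde\Upsilon\phi_1\rangle|\le\delta/4$. For large $T$, the residual $r_0$ of the fitted polynomial $\widetilde g$ at $(x_0,y_0)$ lies in $[\delta T^2/2,2\delta T^2]$, and $\rho(r_0/\widehat\sigma)\ge3/4$.

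Consider the polynomial
$$q(x)=r_0\,\frac{\langle\widehat\Pi\phi_1,x\rangle^2}{\langle\widehat\Pi\phi_1,x_0\rangle^2}.$$
It belongs to the space over which we minimize, and it satisfies $q(x_0)=r_0$ and $|q(x)|\le8\delta\|x\|^2$. If $\mathcal L$ denotes the objective, minimality gives
$$\mathcal L(\widetilde g+q)+\mathcal L(\widetilde g-q)-2\mathcal L(\widetilde g)\ge0.$$

Each contaminating observation contributes $\rho(0)+\rho(2r_0/\widehat\sigma)-2\rho(r_0/\widehat\sigma)\le-1/2$ to the left side. Since $\rho$ is bounded and $\rho'$ is Lipschitz, each clean observation contributes at most a constant times $\min(1,\delta^2\|X_i\|^4)$. By (17), the left side is negative for small $c$, which is a contradiction. ∎
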